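# A direct approach to the convergence rate of roughness penalty density estimators over compact two-dimensional manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the consistency theorem of Arnone, Ferraccioli, Pigolotti and Sangalli for penalized likelihood density estimation over compact two-dimensional Riemannian manifolds. The rate $O_P(n^{-1}\lambda^{-1/2}+\lambda)$ in symmetrized Kullback–Leibler distance is obtained under their smoothness and variance assumptions, over their whole range of smoothing parameters $\lambda$. If the manifold has a boundary, the true log density is required to satisfy the same Neumann condition as the estimator. This requirement is tacit in the original statement, and an example shows that the statement is false without it. The proof combines the first order condition for the estimator with a bound on the supremum norm, derived in a few lines from the Sobolev inequality. It needs no auxiliary estimator, no eigenfunctions and no eigenvalue asymptotics, and it gives a finite sample bound with explicit constants.

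*Keywords:* penalized likelihood, differential regularization, Kullback–Leibler distance, Sobolev inequality

*2020 MSC:* 62G07, 62G20, 58J05

## 1. Introduction

This work gives an elementary proof of the main theoretical result of Arnone et al. [2, Theorem 2]. That result concerns the estimation of a density over a compact surface, by maximum likelihood with a penalty on the Laplace-Beltrami operator of the log density. Under a smoothness assumption on the true density and a comparability assumption on variances, it bounds the symmetrized Kullback–Leibler error by a multiple of $n^{-1}\lambda^{-1/2}+\lambda$, where $n$ is the sample size and $\lambda$ the smoothing parameter.

Roughness penalties for densities go back to Good and Gaskins [7], and penalties on the log density were analysed by Silverman [14]. A general theory of rates is due to Gu and Qiu [9]; see also Gu [8, Chapter 9]. Ferraccioli et al. [6] adapt it to irregular planar domains, and the proof in [2] follows their lines. Begu et al. [4] extend the method to space-time data. The argument of [9, 6, 2] has several stages. One constructs a basis that diagonalizes both the variance and the penalty, and determines the growth of the eigenvalues, which on a manifold is Weyl's law. One then studies, in this basis, the minimizer of a quadratic approximation of the criterion, and finally passes from this auxiliary estimator to the actual one.

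Other techniques are available for related estimators. Huang and Su [10] treat penalized likelihood over finite dimensional spline spaces, again through the eigenvalues of the penalty. Marteau-Ferey et al. [13] use self-concordance, under a condition on the effective dimension and a lower bound on the sample size. Klopp and Noskov [11] study spectral sieves with a group penalty over closed manifolds. The closest method to ours is that of Eggermont and LaRiccia [5, Lemma 1 and Section 5] for least squares splines on an interval. They combine a basic inequality [see, e.g., 17] with a bound on point evaluations in a norm that depends on the smoothing parameter.

Here we show that this scheme proves the theorem of [2] directly, with none of the stages listed above. The first order condition for the estimator, tested against the error, has the symmetrized Kullback–Leibler distance on one side and a linear noise term on the other. This identity is known [9; 2, Lemma 4]. The point is that the noise term can be absorbed at once, given an interpolation inequality of the type due to Agmon [1]. We prove the latter from the first order Sobolev inequality by the truncation method of Stampacchia [15], in the differential form found in Ladyzhenskaya and Ural'tseva [12]. Closed manifolds and manifolds with boundary are covered by the same lines. These devices are all classical, and our contribution is the proof that results from combining them. No result of the statistical works above is assumed.

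Section 2 recalls the model and the textbook facts that we use. Section 3 states the theorem, whose entire proof is in Appendix B. Section 4 contains two complements on the assumptions, which that proof does not use. Section 5 concludes.

## 2. Penalized density estimation over compact surfaces

### 2.1. Review of some basic facts on Sobolev spaces

Let $\mathcal M$ be a smooth, compact, connected two-dimensional Riemannian manifold, whose boundary $\partial\mathcal M$ is smooth or empty. We write $\nabla$ for its gradient and $\Delta$ for its Laplace-Beltrami operator. Integrals without limits are over $\mathcal M$, the area of a set $E$ is $|E|$, and $\|\cdot\|$ is the norm of $L^2(\mathcal M)$. With $\nu$ the unit normal to the boundary, let

$$V=\Big\{v\in H^2(\mathcal M):\ \frac{\partial v}{\partial \nu}=0\text{ on }\partial\mathcal M\Big\}.$$

Thus $V=H^2(\mathcal M)$ if there is no boundary.

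We use the Sobolev embeddings $H^2(\mathcal M)\subset C(\mathcal M)$ and $W^{1,1}(\mathcal M)\subset L^2(\mathcal M)$ [see, e.g., 3, Chapter 2]. The second one means that, for a constant $S$ depending only on $\mathcal M$,

$$\|w\|\le S\int\big(w^2+|\nabla w|^2\big)^{1/2},\qquad w\in W^{1,1}(\mathcal M). \tag{1}$$

We also use Green's formula

$$\int\nabla v\cdot\nabla w=-\int w\,\Delta v,\qquad v\in V,\ w\in H^1(\mathcal M), \tag{2}$$

and the chain rule: if $v\in H^1(\mathcal M)$ and $t\in\mathbb R$, then $(v-t)_+$ lies in $H^1(\mathcal M)$ and has gradient $\mathbf 1_{\{v>t\}}\nabla v$.

### 2.2. Description of the estimator

The data $x_1,\dots,x_n$ are independent, with density $e^{u_0}$ on $\mathcal M$. For $\lambda>0$, the estimator of $u_0$ proposed in [2] minimizes over $V$ the functional

$$L(u)=-\frac1n\sum_{i=1}^n u(x_i)+\int e^u+\lambda\|\Delta u\|^2. \tag{3}$$

For completeness we also prove that it is well defined, which is Theorem 1 of [2].

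**Theorem 1.** *For every sample and every $\lambda>0$, exactly one function $\hat u\in V$ minimizes (3).*

*Proof.* See Appendix A. □

## 3. Asymptotic properties

For a bounded function $u$, let $\mu_u$ and $\mathrm{Var}_u$ be the mean and the variance under the density $e^u/\int e^u$. The symmetrized Kullback–Leibler distance between two log densities is

$$D_{sKL}(u_1,u_2)=\mu_{u_1}(u_1-u_2)+\mu_{u_2}(u_2-u_1)=\int(e^{u_1}-e^{u_2})(u_1-u_2).$$

The sampling noise is the linear functional

$$\varepsilon_n(v)=\frac1n\sum_{i=1}^n v(x_i)-\mu_{u_0}(v).$$

**Assumption 1.** *The true log density $u_0$ belongs to $V$.*

On a closed manifold this is the first assumption of [2], namely that $u_0$ is bounded and $\Delta u_0$ is square integrable. When there is a boundary, it also makes explicit the Neumann condition on $u_0$. This condition is used tacitly in [2], where $\hat u-u_0$ serves as a direction of variation in $V$. By Proposition 2 below, it cannot be omitted.

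The second assumption of [2] mentions the auxiliary estimator $u_*$. This is the minimizer in $V$, unique up to an additive constant, of

$$L_*(u)=1-\varepsilon_n(u)+\tfrac12\mathrm{Var}_{u_0}(u-u_0)+\lambda\|\Delta u\|^2 .$$

**Assumption 2.** *The inequality $\mathrm{Var}_u\ge c\,\mathrm{Var}_{u_0}$ holds for all $u$ in a convex set $B_0$ that contains $u_0$, $\hat u$ and $u_*$, with a constant $c>0$ independent of $n$ and $\lambda$.*

We need this inequality only on the segment from $u_0$ to $\hat u$, so that $u_*$ plays no part in the proof. Since $\hat u$ is random, Assumption 2 is a property of the sample. The following statement covers both the case where it holds almost surely and the case where it holds with probability tending to one.

**Theorem 2.** *Let Assumption 1 hold, and let $n\ge1$ and $0<\lambda\le1$. There is a random variable $Z\ge0$, with $\mathbb EZ^2\le 24S^2n^{-1}\lambda^{-1/2}$, such that every sample for which Assumption 2 holds satisfies*

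$$D_{sKL}(\hat u,u_0)+\lambda\|\Delta(\hat u-u_0)\|^2\le\kappa Z^2+2\lambda\|\Delta u_0\|^2, \tag{4}$$

*where $\kappa=\max\{1,(c\min e^{u_0})^{-1}\}$. In particular, if $\lambda\to0$, $n\lambda^{1/2}\to\infty$ and Assumption 2 holds with probability tending to one, then $\hat u$ is consistent, with*

$$D_{sKL}(\hat u,u_0)=O_P\big(n^{-1}\lambda^{-1/2}+\lambda\big). \tag{5}$$

*If Assumption 2 holds almost surely, the same rate holds in expectation.*

*Proof.* See Appendix B. □

## 4. Role of the assumptions

The same argument shows that Assumption 2 is automatic unless $\lambda$ is very small. The range covered includes the choice $\lambda=n^{-2/3}$, which balances the two terms in (5).

**Proposition 1.** *Let Assumption 1 hold, and let $\lambda\to0$ and $n\lambda\to\infty$. Then Assumption 2 holds with probability tending to one, and so (5) holds.*

The boundary condition in Assumption 1, on the other hand, is essential.

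**Proposition 2.** *Let $\mathcal M$ be the flat cylinder $[0,1]\times(\mathbb R/\mathbb Z)$, let $u_0(s,\theta)=s-\log(e-1)$, and let $\lambda=n^{-2/3}$. Then $u_0$ is a bounded log density with $\Delta u_0=0$, and Assumption 2 holds with probability tending to one. However, there is $\gamma>0$ such that $D_{sKL}(\hat u,u_0)\ge\gamma n^{-1/2}$ with probability tending to one. Hence (5) fails.*

*Proof of Propositions 1 and 2.* See Appendix C. □

## 5. Conclusions and future developments

The rate of [2] follows from the first order condition, one interpolation inequality and the variance of a sample mean. The geometry enters the bound on $Z$ only through the Sobolev constant $S$. Moreover, Appendix B uses only the facts in Section 2.1, so it applies unchanged to any minimizer of (3) when the boundary is merely Lipschitz. It would be interesting to obtain a discrete version of Lemma 1, uniform in the mesh, as a step towards rates for the finite element estimator used in practice.

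## Appendix A. Proof of Theorem 1

In this appendix only, we use two further textbook inequalities [see, e.g., 16, Chapters 4 and 5]. These are the Poincaré inequality $\|v\|\le C\|\nabla v\|$ for $v\in H^1(\mathcal M)$ with $\int v=0$, and the elliptic estimate $\|v\|_{H^2}\le C(\|\Delta v\|+\|v\|_{H^1})$ for $v\in V$.

Write $u\in V$ as $a+v$, with $a\in\mathbb R$ and $\int v=0$. By (2) we have $\|\nabla v\|^2\le\|v\|\,\|\Delta v\|$, so the two inequalities give $\|v\|_\infty+\|v\|_{H^2}\le C'\|\Delta v\|$. By Jensen's inequality,

$$L(u)\ge\big(|\mathcal M|e^a-a\big)+\big(\lambda\|\Delta v\|^2-C'\|\Delta v\|\big).$$

Hence $L$ is coercive on the Hilbert space $V$. Being also continuous and strictly convex, it has exactly one minimizer. □

## Appendix B. Proof of Theorem 2

Fix $0<\lambda\le1$, and give $V$ the inner product whose norm is

$$\|v\|_\lambda^2=\|v\|^2+\lambda\|\Delta v\|^2.$$

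Set $K=24S^2\lambda^{-1/2}$. We first bound point evaluations, and then the noise, in this norm.

**Lemma 1.** *Every $v\in V$ satisfies $\|v\|_\infty^2\le K\|v\|_\lambda^2$.*

*Proof.* Let $v\ne0$ and $A=S^2\|v-\Delta v\|$, which is positive by (2). For $t>0$ put

$$w=(v-t)_+,\qquad a(t)=|\{v>t\}|,\qquad F(t)=\int w=\int_t^\infty a(s)\,ds.$$

By (1) and the Cauchy–Schwarz inequality on $\{v>t\}$, and then by $w^2\le wv$ and (2),

$$\|w\|^2\le S^2a(t)\int\big(w^2+|\nabla w|^2\big)\le S^2a(t)\int w\,(v-\Delta v)\le A\,a(t)\|w\|.$$

Hence $F\le a^{1/2}\|w\|\le Aa^{3/2}$. Since $F$ is Lipschitz with $F'=-a$ almost everywhere, we get $(F^{1/3})'\le-\frac13A^{-2/3}$ almost everywhere on $0<t<\max v$, where $F$ is positive. Integrating up to $\max v$, and using $w\le v^2/t$, we obtain

$$\max v\le t+3\big(A^2F(t)\big)^{1/3}\le t+3\big(A^2\|v\|^2/t\big)^{1/3}.$$

This is trivially true also for $t\ge\max v$. The choice $t^2=A\|v\|$ makes the right side equal to $4t$. The same bound holds for $-v$, and therefore

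$$\|v\|_\infty^2\le16A\|v\|\le16S^2\big(\|v\|^2+\|v\|\,\|\Delta v\|\big)\le16S^2\big(1+\tfrac12\lambda^{-1/2}\big)\|v\|_\lambda^2\le K\|v\|_\lambda^2.\qquad\square$$

**Lemma 2.** *For any bounded log density $u_0$, there is a random variable $Z\ge0$ with $\mathbb EZ^2\le K/n$ such that $|\varepsilon_n(v)|\le Z\|v\|_\lambda$ for all $v\in V$.*

*Proof.* The space $V$ is separable. Take any orthonormal sequence $(e_k)$ with dense span in $(V,\|\cdot\|_\lambda)$, and put $Z^2=\sum_k\varepsilon_n(e_k)^2$. The bound on $\varepsilon_n(v)$ holds on the span by the Cauchy–Schwarz inequality. It extends to $V$ because $\varepsilon_n$ is continuous, by Lemma 1.

For $x\in\mathcal M$, the function $v=\sum_{k\le N}e_k(x)e_k$ satisfies $v(x)=\|v\|_\lambda^2=\sum_{k\le N}e_k(x)^2$. Lemma 1 thus gives $\sum_ke_k(x)^2\le K$. By independence,

$$\mathbb EZ^2=\frac1n\sum_k\mathrm{Var}_{u_0}(e_k)\le\frac1n\,\mu_{u_0}\Big(\sum_ke_k^2\Big)\le\frac Kn.\qquad\square$$

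*Proof of Theorem 2.* The derivative of $L$ at $\hat u$ vanishes in every direction $v\in V$, that is,

$$\int(e^{\hat u}-e^{u_0})\,v+2\lambda\int\Delta\hat u\,\Delta v=\varepsilon_n(v). \tag{6}$$

The choice $v=1$ shows that $e^{\hat u}$ is a density. Let $h=\hat u-u_0$, and let $R$ be the left side of (4). Since $2\Delta\hat u\,\Delta h=(\Delta\hat u)^2+(\Delta h)^2-(\Delta u_0)^2$, the choice $v=h$ gives

$$R\le\varepsilon_n(h)+\lambda\|\Delta u_0\|^2. \tag{7}$$

Let $\bar h=h-\mu_{u_0}(h)$. The derivative of $t\mapsto\mu_{u_0+th}(h)$ is $\mathrm{Var}_{u_0+th}(h)$, so Assumption 2 yields

$$D_{sKL}(\hat u,u_0)=\int_0^1\mathrm{Var}_{u_0+th}(h)\,dt\ge c\,\mathrm{Var}_{u_0}(h)\ge\kappa^{-1}\|\bar h\|^2.$$

Thus $\|\bar h\|_\lambda^2\le\kappa R$, and by Lemma 2,

$$\varepsilon_n(h)=\varepsilon_n(\bar h)\le Z\sqrt{\kappa R}\le\tfrac12\kappa Z^2+\tfrac12R.$$

Inserting this in (7) proves (4). The remaining assertions follow by Markov's inequality and by taking expectations. □

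## Appendix C. Proof of Propositions 1 and 2

Both propositions follow from one lemma. Below, $C$ denotes positive constants that depend neither on $n$ nor on the sample.

**Lemma 3.** *Let $u_0$ be a bounded log density, and let $\lambda\to0$ and $n\lambda\to\infty$. Suppose that there are nonrandom log densities $u_1\in V$, depending on $n$, such that*

$$\|u_1-u_0\|_\infty\to0,\qquad\|u_1-u_0\|^2+\lambda\|\Delta u_1\|^2=o(\lambda^{1/2}).$$

*Then $\|\hat u-u_0\|_\infty\to0$ in probability, and Assumption 2 holds with $c=e^{-1}$ with probability tending to one.*

*Proof.* Put $\delta=Z^2+\|u_1-u_0\|^2+\lambda\|\Delta u_1\|^2$. By Lemma 2, $\delta=o_P(\lambda^{1/2})$. Let $h=\hat u-u_1$ and $m=\|h\|_\infty$. Testing (6) against $h$, as in the derivation of (7), gives

$$D_{sKL}(\hat u,u_1)+\lambda\|\Delta h\|^2\le\varepsilon_n(h)+\int(e^{u_0}-e^{u_1})h+\lambda\|\Delta u_1\|^2\le C\sqrt\delta\,\|h\|_\lambda+\delta.$$

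We now localize, in the spirit of self-concordance arguments [13]. Since $y(e^y-1)\ge y^2/(1+|y|)$ for all real $y$, the left side is at least $\|h\|_\lambda^2/(C(1+m))$. Hence $\|h\|_\lambda\le C(1+m)\sqrt\delta$, and Lemma 1 gives

$$\frac m{1+m}\le C\lambda^{-1/4}\sqrt\delta=o_P(1).$$

This proves the first assertion.

Next, choose the additive constant in $u_*$ so that $v=u_*-u_1$ has $\mu_{u_0}(v)=0$. The triangle inequality and $L_*(u_*)\le L_*(u_1)$ give

$$\|v\|_\lambda^2\le C\Big(\tfrac12\mathrm{Var}_{u_0}(u_*-u_0)+\lambda\|\Delta u_*\|^2+\delta\Big)\le C\big(Z\|v\|_\lambda+\delta\big).$$

So $\|v\|_\lambda\le C\sqrt\delta$, and $\|v\|_\infty=o_P(1)$ by Lemma 1.

With probability tending to one, $\hat u$ and $u_*$ therefore lie in the convex set

$$B_0=\{u:\ \sup(u-u_0)-\inf(u-u_0)\le1\}.$$

For $u\in B_0$ we have $e^u/\int e^u\ge e^{-1}e^{u_0}$. As $\mathrm{Var}_u(g)=\min_{a\in\mathbb R}\mu_u((g-a)^2)$, it follows that $\mathrm{Var}_u\ge e^{-1}\mathrm{Var}_{u_0}$. □

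*Proof of Proposition 1.* Apply Lemma 3 with $u_1=u_0$, and then Theorem 2. □

*Proof of Proposition 2.* Put $\ell=\lambda^{1/4}=n^{-1/6}$, with $n$ so large that $\ell<1/2$. Fix smooth functions $\chi$ and $\psi$ on $[0,\infty)$ that vanish on $[1,\infty)$, with $\chi(t)=t$ and $\psi(t)=t^2/2$ near $0$. Let

$$u_1=u_0-\ell\,\chi(s/\ell)+\ell\,\chi((1-s)/\ell)+b,$$

where the constant $b=O(\ell^2)$ makes $e^{u_1}$ a density. Then $u_1\in V$, $\|u_1-u_0\|_\infty=O(\ell)$ and

$$\|u_1-u_0\|^2+\lambda\|\Delta u_1\|^2=O(\ell^3)=o(\lambda^{1/2}).$$

By Lemma 3, with probability tending to one, Assumption 2 holds and $h=\hat u-u_0$ satisfies $\|h\|_\infty\le1$.

Now take $v=\psi(s/\ell)$, and let primes denote derivatives in $s$. We have $v'(0)=v'''(0)=0$ and $v''(0)=\ell^{-2}$, so both $v$ and $\Delta v=v''$ lie in $V$. Applying (2) twice, and then integrating by parts in $s$ with $u_0'=1$, we find

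$$\int\Delta\hat u\,\Delta v=\int h\,v''''+\int u_0\,v''''=\int h\,v''''+\ell^{-2}.$$

Equation (6) thus reads

$$2\ell^2=\varepsilon_n(v)-\int(e^{\hat u}-e^{u_0})\,v-2\lambda\int h\,v''''.$$

Here $\varepsilon_n(v)=O_P(n^{-1/2})=O_P(\ell^3)$, because $v$ is nonrandom and uniformly bounded. Moreover $\|v\|+\lambda\|v''''\|\le C\ell^{1/2}$. With probability tending to one we therefore have $\ell^2\le C\ell^{1/2}\|h\|$ and $\|h\|_\infty\le1$. On this event,

$$n^{-1/2}=\ell^3\le C\|h\|^2\le C\,D_{sKL}(\hat u,u_0),$$

whereas the rate in (5) is $n^{-2/3}$. □
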